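# The limits of more verifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Escudé's model of covert learning and disclosure the state is binary, and a sender who can prove news better than the prior weakly gains whenever the set of lowest-consistent types grows. I determine how far this extends to finitely many ordered states. I assume finitely many messages, each available on a closed set of beliefs, with every degenerate belief lowest-consistent. Payoffs are continuous and strictly increasing in first-order stochastic dominance, and comparisons use the sender's preferred equilibrium. The comparative statics hold at a verifiability structure, for all payoffs and priors, if and only if its equilibria always unravel, which is equivalent to an explicit splitting condition. If even one message has no lowest type, the inclusion is reversed: with three or four states, any structure that is weakly better for every sender has a weakly *smaller* lowest-consistent set. With more states, this holds for types that rule out at most two states. In a three-state example, one additional certificate costs the sender almost her entire payoff.

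## 1 Introduction

An expert who investigates in private is believed only as far as her claims can be checked. One might therefore expect a seller who tests a product, or an analyst who studies a firm, to welcome a new kind of certificate.

Escudé (2025) makes this precise for a binary state. His sender learns covertly, and her posterior belief, or *type*, determines which messages she can send. A type is *lowest-consistent* if it is the lowest type able to send some message. Provided the sender can prove news better than the prior, every equilibrium unravels onto such types. A change in verifiability is then weakly beneficial for all such senders exactly when it weakly enlarges the lowest-consistent set (his Theorem 3).

Quality often has more than two grades, and a standard can then be met in several ways. A product may qualify through a fair chance of being adequate or through a small chance of being excellent. Neither finding dominates the other. What the certificate means depends on which finding the sender looks for, and that depends on the other certificates she could obtain.

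This paper identifies the finite verifiability structures at which Escudé's comparative statics survive, assuming throughout that conclusive findings are lowest-consistent. It also shows that a single message without a lowest type is enough to reverse the inclusion in his theorem.

### 1.1 Example and overview of the results

Quality is $0$, $1$ or $2$, with prior $(0.88,0.10,0.02)$. The sender can always stay silent, and she can prove that quality is at least $k$ whenever she is sure of it. She can also obtain a certificate $m_G$ if her posterior $s$ satisfies
$$3s_1+20s_2\ge1 .$$
Her payoff is a continuous, strictly increasing function $f$ of the receiver's expectation of quality, with
$$f(0)=0,\quad f(0.1)=1,\quad f(0.2)=2,\quad f(0.25)=2.1,\quad f(2)=2.5 .$$

In every equilibrium she sends $m_G$ whenever quality is $1$ or $2$, and dilutes this event with as much quality $0$ as the standard allows. The certificate is sent with probability $0.7$ and conveys an expected quality of $0.2$. Her payoff is $1.4$.

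Now add a certificate $m_E$, available if $s_1+s_2\ge1/4$. This makes the type $(3/4,1/4,0)$ lowest-consistent. The sender moves quality $1$ to $m_E$, where it can be diluted further. The receiver anticipates this, and the expected quality conveyed by $m_G$ falls to $0.1$. Each certificate is now sent with probability $0.4$, and every equilibrium pays $1.24$. Appendix D verifies these claims.

**When more verifiability helps.** Call a structure *skimmable* if, at any belief that is not lowest-consistent, the sender can split off provably better news while the remainder still qualifies for her original message. Theorem 1 shows that this condition is equivalent to each of three conclusions, required for all payoffs and priors: unraveling, the skeptical concavification formula, and the benefit of a larger lowest-consistent set. So the comparative statics extend exactly as far as unraveling does.

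**The reversal.** Suppose that some message of a structure $M'$ has no lowest type, as is true of $m_G$. Theorem 2 shows that, with three or four states, *every* finite structure with a new lowest-consistent type strictly hurts some sender. This is so however the other messages are redesigned. Writing $L_M$ for the lowest-consistent set, a structure $M''$ is weakly better than $M'$ for every sender
$$
\begin{aligned}
&\text{if and only if } L_{M''}\supseteq L_{M'} &&\text{with two states;}\\
&\text{only if } L_{M''}\subseteq L_{M'} &&\text{with three or four states and such an } M'.
\end{aligned}
$$
With more states, the second inclusion holds for types that rule out at most two states. This qualification cannot be dropped.

**The extent of the failure.** With three states, one new certificate can take the sender from nearly her highest possible payoff to nearly her lowest, in every equilibrium (Proposition 1). The reversed inclusion can also be strict: making a certificate forgeable can be weakly better for all senders and strictly better for some (Proposition 2).

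### 1.2 Literature

The model, the lowest-consistent order and the value formula are due to Escudé (2025), who cautions that his argument depends on the binary state. His Section 4.3 shows that verifiability can hurt a sender who initially *cannot* prove news better than the prior, because it discredits her claim of ignorance. The necessity proof of Theorem 1 adapts that idea. In all my counterexamples, however, the sender can prove such news both before and after the change. Earlier work on covert choices followed by disclosure includes Ben-Porath, Dekel and Lipman (2018) and DeMarzo, Kremer and Skrzypacz (2019), both using the evidence technology of Dye (1985).

Skimming descends from the unraveling argument of Grossman (1981) and Milgrom (1981). Lowest types are related to the worst-case types of Seidmann and Winter (1997) and Hagenbach, Koessler and Perez-Richet (2014). Deviations that seek further good news also underlie the additional-learning-proof beliefs of Lou (2023) and the credible beliefs of Dai, Fudenberg and Pei (2026). In those papers the sender discloses outcomes of experiments. Whitmeyer and Zhang (2026) rank evidence structures by a garbling condition, for an informed sender who communicates through a committed mediator.

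I use the price approach to Bayesian persuasion (Kamenica and Gentzkow, 2011) developed by Dworczak and Martini (2019) and Dworczak and Kolotilin (2024). One step in Appendix B is a version of the density theorem of Arrow, Barankin and Blackwell (1953). I prove the versions that I need.

**Roadmap.** Section 2 sets out the model. Section 3 characterizes the structures at which the binary-state conclusions hold. Section 4 contains the reversal and two examples. The longer proofs are in the appendices.

## 2 Model

The state lies in $\{0,\dots,d\}$, where $d\ge1$. Let $\Delta\subset\mathbb R^{d+1}$ be the set of beliefs and $\delta_k$ the belief concentrated on state $k$. For $k=1,\dots,d$, put $T_k(s)=\sum_{l\ge k}s_l$. Beliefs are ordered by first-order stochastic dominance: $s\ge s'$ if $T_k(s)\ge T_k(s')$ for all $k$, and $s>s'$ if also $s\neq s'$.

The common prior is $p\in\Delta$. It need not have full support. The sender covertly chooses a finite signal, observes her posterior $s$, and sends a message from a non-empty set $M(s)$. If the receiver then holds belief $z$, the sender obtains $v(z)$. The function $v$ is continuous and strictly increasing.

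### 2.1 Verifiability structures

A *structure* $M$ has finitely many messages. Each message $m$ is available to a non-empty closed set of types $M^{-1}(m)$. Write $C_m=\operatorname{conv}M^{-1}(m)$.

**Definition 1.** A type $q$ is the *lowest type* of $m$ if $q\in C_m$ and $q\le z$ for all $z\in C_m$. The *lowest-consistent set* $L_M$ consists of the lowest types of those messages that have one.

A lowest type is an extreme point of $C_m$, so it can itself send $m$. With two states every message has a lowest type.

I require of every structure that
$$\delta_0,\dots,\delta_d\in L_M .$$
That is, a sender who is sure of the state can prove that it is at least that high. In particular, Escudé's condition that the sender can prove news better than the prior holds at every non-degenerate prior.

A message is *exact* for $r$ if only type $r$ can send it, and *silent* if every type can. Let $M+r$ denote $M$ with an exact message for $r$ added.

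### 2.2 Strategies and solution concept

A *plan* $(\tau,z)$ consists of a probability distribution $\tau$ over messages and beliefs $z_m\in C_m$ such that $\sum_m\tau_mz_m=p$. Every signal and messaging strategy induces a plan, where $z_m$ is the distribution of the state given $m$ whenever $\tau_m>0$. Conversely, every plan is induced by splitting each $z_m$ into types that can send $m$.

An *equilibrium* is a plan $(\tau,\beta)$ such that
$$\sum_m\tau_mv(\beta_m)\ \ge\ \sum_m\tau'_mv(\beta_m)\qquad\text{for every plan }(\tau',z).$$
Message $m$ is *on path* if $\tau_m>0$. This is Escudé's solution concept in reduced form. The receiver's belief $\beta_m$ follows Bayes' rule on path and lies in $C_m$ off path, and the sender optimizes against these beliefs.

Let $\Delta_p$ be the set of beliefs whose support is contained in that of $p$.

**Lemma 1 (Existence and prices).** *The set of equilibria is non-empty and compact. A plan $(\tau,\beta)$ is an equilibrium if and only if some $\lambda\in\mathbb R^{d+1}$ satisfies*
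$$v(\beta_m)\le\lambda\cdot z\quad\text{for every } m \text{ and every } z\in C_m\cap\Delta_p,\tag{1}$$
$$v(\beta_m)=\lambda\cdot\beta_m\quad\text{for every on-path } m.\tag{2}$$
*The sender's payoff is then $\lambda\cdot p$.*

The proof is in Appendix A. I call $\lambda$ a *price*, since $\lambda_k$ is the shadow value of probability mass on state $k$. By (1) and (2), an on-path belief $\beta_m$ minimizes $\lambda$ over $C_m\cap\Delta_p$: the sender meets each standard as cheaply as she can. Condition (1) also gives
$$\lambda\cdot q\ge v(q)\quad\text{for every } q\in L_M\cap\Delta_p.\tag{3}$$

Let $V_M(v,p)$ be the sender's highest equilibrium payoff.

**Definition 2.** $M''$ *dominates* $M'$ if $V_{M''}(v,p)\ge V_{M'}(v,p)$ for every $v$ and $p$.

## 3 Unraveling equilibria

Say that an equilibrium *unravels* if all its on-path beliefs lie in $L_M$. This agrees with Escudé's notion up to outcome equivalence. Indeed, suppose an on-path belief $q$ is the lowest type of $m'$. Then $\beta_{m'}=q$, since otherwise switching to $m'$ would be profitable. So the same outcome arises in an equilibrium where the sender learns exactly $q$, sends $m'$, and faces a maximally skeptical receiver.

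### 3.1 Skimming

Message $m'$ *proves news better than* $s$ if $z>s$ for every $z\in C_{m'}$. Let $B(s)$ be the convex hull of the union of the sets $C_{m'}$ over all such messages.

**Definition 3.** A belief $s\in C_m$ *can be skimmed in* $m$ if
$$s=(1-\alpha)z+\alpha b\qquad\text{for some } z\in C_m,\ b\in B(s),\ \alpha\in(0,1).$$
$M$ is *skimmable* if, for every $m$, every $s\in C_m\setminus L_M$ can be skimmed in $m$.

With two states every structure is skimmable: take $z=\min C_m$ and $b=\delta_1$. With any number of states, if $C_m$ is a face of $\Delta$, then each non-degenerate belief in it can be skimmed by splitting off the highest state in its support. So a structure is skimmable if each of its messages either is exact or proves only that the state lies in some set.

**Lemma 2.** *In equilibrium, no on-path belief $\beta_m$ can be skimmed in $m$. In particular, an on-path silent message induces a degenerate belief.*

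*Proof.* Suppose $\beta_m=(1-\alpha)z+\alpha b$ as in Definition 3. The sender can send $m$ with probability $(1-\alpha)\tau_m$ and conditional distribution $z$, and move the remaining probability $\alpha\tau_m$ to messages proving news better than $\beta_m$. This gives a plan, because the sets $C_{m'}$ are convex. Each of those messages pays strictly more than $v(\beta_m)$, so the deviation is profitable. ∎

### 3.2 The scope of the binary-state results

Following Escudé, define the skeptical value of a type by
$$\underline v_M(s)=\max_{m\in M(s)}\ \min_{z\in C_m}v(z).$$
Whatever the receiver believes, the sender can secure the concave envelope $(\operatorname{cav}\underline v_M)(p)$.

**Theorem 1 (Scope).** *For any structure $M$, the following are equivalent:*

1. *$M$ is skimmable.*
2. *For every $v$ and $p$, every equilibrium unravels.*
3. *For every $v$ and $p$, every equilibrium pays $(\operatorname{cav}\underline v_M)(p)$.*
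4. *Every structure $M''$ with $L_{M''}\supseteq L_M$ dominates $M$.*
5. *$M+r$ dominates $M$ for every $r\in\Delta$.*

The proof is in Appendix B. The main step is that 5 implies 1. If skimming fails, there are uncountably many priors at which a sender with a sufficiently concave payoff can credibly remain ignorant. At all but countably many of them, one new exact message makes ignorance unsustainable. These priors may lack full support.

Among skimmable structures, Escudé's ranking carries over unchanged.

**Corollary 1.** *If $M'$ and $M''$ are skimmable, then $M''$ dominates $M'$ if and only if $L_{M''}\supseteq L_{M'}$.*

*Proof.* Sufficiency is part of Theorem 1. For necessity, suppose $r\in L_{M'}\setminus L_{M''}$. Take a full-support prior and the strictly increasing payoff
$$v(z)=\sum_kT_k(z)+\tfrac12\max\Big\{0,\ \eta-\sum_k|T_k(z)-T_k(r)|\Big\},$$
with $\eta>0$ so small that the second term vanishes on $L_{M''}$. Equilibria under $M''$ unravel, so they pay $\sum_kT_k(p)$. Under $M'$, the sender secures strictly more by splitting $p$ among $r$ and the degenerate beliefs. ∎

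## 4 Verifiability comparative statics

Theorem 1 says that, at a structure which is not skimmable, *some* new certificate hurts some sender. A designer might still hope to choose the new certificate with care, or to offset its effects by changing other messages. I now show that this hope fails once a message lacks a lowest type.

### 4.1 Comparative statics result

**Theorem 2 (Reversal).** *Suppose some message of $M'$ has no lowest type. Let $M''$ be any structure with a type $r\in L_{M''}\setminus L_{M'}$ that assigns probability zero to at most two states. Then*
$$V_{M''}(v,p)<V_{M'}(v,p)$$
*for some $v$ and some full-support $p$. In particular, with three or four states,*
$$M''\text{ dominates }M'\quad\Longrightarrow\quad L_{M''}\subseteq L_{M'}.$$

The proof is in Appendix C. The last sentence follows from the first claim because any $r\notin L_{M'}$ is non-degenerate.

The reason for the result is that a message without a lowest type has a continuum of possible meanings, and prices select among them. Consider a sender whose payoff depends sharply on one such meaning $s$, and for whom $r$ is slightly profitable at the old prices. Once she can prove $r$, prices must move. After they move, $s$ is no longer the cheapest way to qualify for any message. She gains little from $r$ and loses the ability to convey $s$ credibly. With two states this cannot happen, because all increasing prices select the same type.

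The payoff constructed in the proof need not be a function of the posterior mean. Finiteness of $M''$ is also essential, since exact messages for all types would give every sender her commitment payoff.

**Remark 1.** "At most two states" cannot be replaced by "at most three". With five states, let $M'$ consist of a silent message, exact messages for the five degenerate beliefs, and a message that has no lowest type and is available only to types supported on $\{2,3,4\}$. Let $r$ have support $\{0,1\}$.

By Lemma 2, every equilibrium outcome of $M'$ can be obtained with the silent message off path and assigned belief $\delta_0$. The sender's problem then separates across $\{0,1\}$ and $\{2,3,4\}$. Replacing the first part of her plan with an optimal split among $\delta_0$, $r$ and $\delta_1$ gives an equilibrium of $M'+r$ that pays at least as much. So $M'+r$ dominates $M'$.

### 4.2 More verifiability may cost the sender almost everything

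The loss can be large even with a payoff that depends only on the mean, and with a sender who can always understate her findings. It need not depend on equilibrium selection.

**Proposition 1 (Near-total loss).** *Let there be three states and let $\varepsilon\in(0,1/10]$. There are a full-support prior, a payoff $v:\Delta\to[0,1]$ depending only on the posterior mean, and structures $M'$ and $M''$ such that:*

1. *$M''$ is $M'$ with one message added;*
2. *in both structures, a message available to a type is available to all higher types;*
3. *every equilibrium pays at least $1-2\varepsilon$ under $M'$ and at most $2\varepsilon$ under $M''$.*

The proof, in Appendix D, rescales the example of Section 1.1.

### 4.3 Less verifiability may benefit every sender

**Proposition 2 (Strict reversal).** *With three states, there are structures $M'$ and $M''$ such that $M'$ has a message with no lowest type, $L_{M''}\subsetneq L_{M'}$, and $M''$ dominates $M'$, with a strict gain for some $v$ and $p$.*

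*Proof.* Let $a=\delta_1$, $b=(1/2,0,1/2)$ and $r=(a+b)/2$. These beliefs are pairwise incomparable. Let $M'$ consist of:

- a silent message;
- exact messages for $\delta_0,\delta_1,\delta_2$ and $b$;
- an exact message $m_r$ for $r$;
- a message $m_{rb}$ available only to $r$ and $b$, which has no lowest type.

Obtain $M''$ by letting type $a$ forge $m_r$. Then $L_{M''}=L_{M'}\setminus\{r\}$.

Take an equilibrium of $M'$ with price $\lambda$. I construct an equilibrium of $M''$ with the same price, and hence the same payoff. In each case, (1) for the affected messages follows from (3) applied under $M'$.

If $p$ lacks full support, then $m_r$ is off path, and no point of the segment $[a,r]$ other than $a$ lies in $\Delta_p$. Assign belief $a$ to $m_r$.

If $p$ has full support and $\lambda\cdot a\ge\lambda\cdot r$, change nothing.

Otherwise $p$ has full support and $\lambda\cdot a<\lambda\cdot r<\lambda\cdot b$. If $m_{rb}$ is on path, its belief must already be $r$. Assign belief $r$ to $m_{rb}$, transfer to it all the probability of $m_r$, and assign belief $a$ to $m_r$. The distribution of on-path beliefs is unchanged, so (2) still holds.

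Thus $M''$ dominates $M'$. The strict gain follows from Theorem 2 with the roles of the two structures exchanged. ∎

## Appendix A: Equilibrium existence and preliminaries

For a vector $x$ with non-negative coordinates, let $|x|$ be their sum. For a compact convex set $C$, let $F(C,\lambda)$ be the set of minimizers of $z\mapsto\lambda\cdot z$ on $C$, and let $\min_C\lambda$ be the minimum. Call $\lambda$ *increasing* if $\lambda_0<\dots<\lambda_d$. On $\Delta$,
$$\lambda\cdot z=\lambda_0+\sum_{k=1}^d(\lambda_k-\lambda_{k-1})T_k(z),$$
so an increasing $\lambda$ defines a strictly increasing function of the belief.

### A.1 Proof of Lemma 1

Let $X$ be the set of families $(x_m)$ with $x_m\in\operatorname{cone}C_m$ and $\sum_mx_m=p$. It is non-empty, compact and convex. Fix $c_m\in C_m$, and for $\varepsilon>0$ put
$$\beta^\varepsilon_m(x)=\frac{x_m+\varepsilon c_m}{|x_m|+\varepsilon}\in C_m .$$
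By Kakutani's theorem, the correspondence
$$x\mapsto\arg\max_{y\in X}\sum_m|y_m|\,v(\beta_m^\varepsilon(x))$$
has a fixed point $x^\varepsilon$. Any limit point of $(|x^\varepsilon_m|,\beta^\varepsilon_m(x^\varepsilon))_m$ as $\varepsilon\to0$ is an equilibrium. The equilibrium conditions are closed, which gives compactness.

If (1) and (2) hold, then no plan pays more than $\lambda\cdot p$ against $\beta$, and $(\tau,\beta)$ pays exactly this amount.

Conversely, fix an equilibrium. For $z\in\Delta_p$, let $W(z)$ be the highest payoff against $\beta$ among plans that average to $z$. The function $W$ is finite and concave, and $p$ is in the relative interior of $\Delta_p$. So there is a $\lambda$ with $\lambda\cdot z\ge W(z)$ on $\Delta_p$ and equality at $p$. Since $W\ge v(\beta_m)$ on $C_m\cap\Delta_p$, (1) holds. Finally,
$$\sum_m\tau_m\big(\lambda\cdot\beta_m-v(\beta_m)\big)=\lambda\cdot p-W(p)=0,$$
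and each term is non-negative. This gives (2). ∎

### A.2 Two facts about convex sets

Part (b) below rests on the classical fact that a convex set has only countably many vertices.

**Lemma 3.**

*(a) Let $C\subseteq\Delta$ be non-empty, compact and convex, let $\Lambda\subseteq\mathbb R^{d+1}$ be convex, and let $E=\bigcup_{\lambda\in\Lambda}F(C,\lambda)$. If $E$ has at least two points, then every non-empty relatively open subset of $E$ is uncountable.*

*(b) Let $\mathcal F$ be a finite family of closed convex subsets of $\Delta$. For all but countably many $s\in\Delta$, there is a vector $w\ne0$ with $\sum_kw_k=0$ and the following property: if $D$ is an intersection of members of $\mathcal F$ and $s\in F(D,\nu)$, then $\nu\cdot w=0$.*

*Proof.* (a) The correspondence $F(C,\cdot)$ is upper hemicontinuous with non-empty convex values. If two disjoint open sets separated $E$, each value would lie in one of them. This would divide $\Lambda$ into two non-empty relatively open parts, which is impossible. So $E$ is connected, and the distance from any given point of $E$ takes all sufficiently small values on $E$.

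(b) Add $\Delta$ to $\mathcal F$. For an intersection $D$ and $s\in D$, consider the convex cone
$$N_D(s)=\{\nu:s\in F(D,\nu)\}.$$
If $\nu$ is interior to this cone, then $F(D,\nu)=\{s\}$. So for fixed $D$ these cones have disjoint interiors, and only countably many have non-empty interior. Discard the corresponding points $s$, for each of the finitely many $D$.

For a remaining $s$, let $D^*$ be the intersection of all members of $\mathcal F$ containing $s$. The cone $N_{D^*}(s)$ has empty interior, so it is orthogonal to some $w\neq0$. It contains $(1,\dots,1)$. It also contains $N_D(s)$ for every intersection $D$ containing $s$, because $D^*\subseteq D$. ∎

## Appendix B: Proof of Theorem 1

Lemma 2 gives $1\Rightarrow2$. Recall that every equilibrium pays at least $(\operatorname{cav}\underline v_M)(p)$, and note that $\underline v_M\ge v$ on $L_M$. So an unraveling equilibrium of $M$ pays at most $(\operatorname{cav}\underline v_{M''})(p)$ whenever $L_{M''}\supseteq L_M$. This gives $2\Rightarrow4$ and, taking $M''=M$, also $2\Rightarrow3$. Since $\underline v_{M+r}\ge\underline v_M$ and $L_{M+r}\supseteq L_M$, each of 3 and 4 implies 5.

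It remains to prove $5\Rightarrow1$. Suppose that $s^0\in C_m\setminus L_M$ cannot be skimmed in $m$. Write $C=C_m$ and $B=B(s^0)$, and let $\mathcal B$ be the set of messages proving news better than $s^0$. The set $B$ is compact and contains $\delta_d$, and all its points are strictly above $s^0$. Also, $m\notin\mathcal B$.

For each $m'\notin\mathcal B$ there is a point $z_{m'}\in C_{m'}$ with $z_{m'}\not\ge s^0$, since otherwise $s^0$ would be the lowest type of $m'$. Because $z_m\not\ge s^0$, some increasing $\theta$ satisfies $\theta\cdot z_m<\theta\cdot s^0$. So $s^0$ has a relatively open neighborhood $U\subseteq\Delta$ in which every $s$ satisfies
$$z_{m'}\not\ge s\ \text{ for all } m'\notin\mathcal B,\qquad \theta\cdot z_m<\theta\cdot s<\min_B\theta .\tag{4}$$

Call $s\in C$ *supported* if some $\lambda$ satisfies $s\in F(C,\lambda)$ and $\lambda\cdot s<\min_B\lambda$.

**Claim 1.** *$U$ contains uncountably many supported beliefs.*

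*Proof.* For each $n\ge1$, let $(x_n,y_n)$ minimize
$$\frac n2\,\|x+y-s^0\|^2-|y|\qquad\text{over } x\in\operatorname{cone}C,\ y\in\operatorname{cone}B,$$
where $\|\cdot\|$ is the Euclidean norm. Both cones lie in the non-negative orthant, so the objective is coercive and a minimizer exists.

The minimum is at most $0$, the value at $(s^0,0)$. Hence the minimizers are bounded and $x_n+y_n\to s^0$. Any limit point $(x,y)$ has $x+y=s^0$. Here $x\ne0$ because $s^0\notin B$, and then $y=0$ because $s^0$ cannot be skimmed. So $x_n\to s^0$.

Fix $n$ large enough that $s^1=x_n/|x_n|$ lies in $U$, and put $\lambda=n(x_n+y_n-s^0)$. The first-order conditions give
$$\min_C\lambda\ge0,\qquad\lambda\cdot s^1=0,\qquad\min_B\lambda\ge1 .$$

For $t\in[0,1]$, let $\lambda^t=(1-t)\lambda+t\theta$. By (4), $\lambda^t\cdot s^1<\min_B\lambda^t$. So every point of $E=\bigcup_tF(C,\lambda^t)$ is supported. The set $E$ contains $s^1$. It contains another point too, because $s^1\notin F(C,\theta)$ by (4). By Lemma 3(a), $E\cap U$ is uncountable. ∎

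Apply Lemma 3(b) to the family consisting of all the sets $C_{m'}$ and all faces of $\Delta$, including $\Delta$ itself. By Claim 1, some supported $s\in U$ has a vector $w$ as in that lemma. If $s_k=0$, then $s$ minimizes the $k$th coordinate on $\Delta$, so $w_k=0$. Thus $s+\eta w\in\Delta_s$ whenever $|\eta|$ is small.

Take a vector $\lambda$ that supports $s$. By adding a constant vector and rescaling, we may assume that $\lambda\cdot s=\min_C\lambda=0$ and $\min_B\lambda\ge1$.

The numbers $T_k(w)$ are not all zero. Replacing $w$ by $-w$ if necessary, choose positive weights $c_k$, summing to one, with $\sum_kc_kT_k(w)>0$. Let the prior be $p=s$, and let
$$v(z)=\sum_{k=1}^dc_k\Big(1-e^{-N(T_k(z)-T_k(s))}\Big).$$
For $N>0$ this function is strictly increasing and strictly concave, with $v<1$ and $v(s)=0$. By (4), we can fix $N$ so large that $v(z_{m'})\le\min_{C_{m'}}\lambda$ for every $m'\notin\mathcal B$.

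Under $M$, let the sender send $m$ with probability one, with $\beta_m=s$. Assign belief $z_{m'}$ to every other $m'\notin\mathcal B$, and any feasible belief to each message in $\mathcal B$. Conditions (1) and (2) hold, so $V_M(v,s)\ge0$.

The derivative of $v$ at $s$ in direction $w$ is positive. Choose $r=s+\eta w\in\Delta_s$ with $v(r)>0$, and suppose an equilibrium of $M+r$ pays at least $0$. By strict concavity, all its on-path beliefs equal $s$. So its price $\lambda'$ is minimized at $s$ over $C_{m'}\cap\Delta_s$, for some message $m'$ of $M$. Therefore $\lambda'\cdot w=0$, and (2) and (3) give
$$0<v(r)\le\lambda'\cdot r=\lambda'\cdot s=v(s)=0,$$
a contradiction. Hence $V_{M+r}(v,s)<0\le V_M(v,s)$, and 5 fails. ∎

## Appendix C: Proof of Theorem 2

### C.1 The belief and the prior

Let $\hat m$ be a message of $M'$ with no lowest type, and let $C=C_{\hat m}$. Let $E$ be the union of the sets $F(C,\lambda)$ over increasing $\lambda$.

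If $E$ were a single point, then by continuity that point would minimize every $T_k$ on $C$, and so would be a lowest type. Thus $E$ has two distinct points. They are incomparable, since each minimizes a strictly increasing function on $C$. Beliefs supported on a given pair of states are always comparable, so at least three states occur in the supports of points of $E$. One of these states, $k_0$, has $r_{k_0}>0$. By Lemma 3(a), the set $\{s\in E:s_{k_0}>0\}$ is uncountable.

Apply Lemma 3(b) to the family consisting of $C$, the sets $C_m$ of the messages of $M''$, and the sets
$$H_{kl}=\{z\in\Delta:z_kr_l=z_lr_k\}.$$
We obtain a non-degenerate belief $s\ne r$ with $s_{k_0}>0$, an increasing $\lambda$ with $s\in F(C,\lambda)$, and a vector $w$ as in that lemma. In particular, $\lambda\cdot w=0$.

The vector $w$ is non-zero and its coordinates sum to zero, so it is not a multiple of $s$. Hence some state $k_1$ satisfies $s_{k_0}w_{k_1}\ne s_{k_1}w_{k_0}$.

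It follows that $s\notin H_{k_0k_1}$. Otherwise the linear form defining $H_{k_0k_1}$, being constant on that set, would be minimized there at $s$, and so would vanish at $w$. Both $(s_{k_0},s_{k_1})$ and $(w_{k_0},w_{k_1})$ would then be multiples of $(r_{k_0},r_{k_1})\neq0$, contrary to the choice of $k_1$.

We can therefore label $\{k_0,k_1\}=\{i,j\}$ so that the linear forms
$$\psi(z)=z_jr_i-z_ir_j,\qquad\varphi(z)=z_jw_i-z_iw_j$$
satisfy $\psi(s)>0$ and $\varphi(s)\ne0$. In particular, $s_j>0$ and $r_i>0$.

Let $K$ be the non-empty set of states other than $i$ and $j$. Define
$$p=\gamma(s+\alpha\delta_i)+c\sum_{k\in K}\delta_k,\tag{5}$$
where $c$ makes the coordinates sum to one. Choose first $\alpha>0$ and then $\gamma>0$ so small that
$$\psi(p)>0,\qquad\varphi(p)\varphi(s)>0,\qquad p_i+p_j<c\min\{s_j,r_i\}.\tag{6}$$
This prior has full support. Put
$$P=\{s,r,\delta_0,\dots,\delta_d\},\qquad Q=\{s\}\cup\{\delta_k:k\in K\}.$$
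Since $\alpha>0$ and $s_j>0$, the set $Q\cup\{p\}$ spans $\mathbb R^{d+1}$.

**Claim 2.** *Every representation of $p$ as a convex combination of points of $P\setminus\{\delta_j\}$ gives positive weight to every point of $Q$.*

*Proof.* We have $\psi(p)>0$, and $s$ is the only point of $P\setminus\{\delta_j\}$ at which $\psi$ is positive. So $s$ has positive weight. The combined weight of $s$ and $r$ is at most $(p_i+p_j)/\min\{s_j,r_i\}$, which is less than $c$. For $k\in K$ we have $p_k\ge c$, so $\delta_k$ has positive weight. ∎

### C.2 The payoff

Fix $\eta>0$ such that $\lambda\cdot y-\lambda\cdot x>2\eta$ whenever $x<y$ in $P$. For $\varepsilon\in[0,\eta]$, define $u_\varepsilon$ on $P$ by
$$u_\varepsilon(r)=\lambda\cdot r+\varepsilon,\qquad u_\varepsilon(\delta_j)=\lambda_j-\eta,\qquad u_\varepsilon(x)=\lambda\cdot x\ \text{ otherwise}.$$
This function is strictly increasing on $P$. Extend it to $\Delta$ by
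$$u_\varepsilon(z)=\max\{u_\varepsilon(x):x\in P,\ x\le z\}.$$
The extension is upper semicontinuous and satisfies $u_0\le u_\varepsilon\le u_0+\varepsilon$. Moreover,
$$u_0(z)\le\lambda\cdot z,\quad\text{with equality if and only if } z\in P\setminus\{\delta_j\}.\tag{7}$$

To obtain continuous payoffs, let $h_n(t)=\min\{nt,t/n\}$ for $n\ge1$, and define
$$v_{\varepsilon,n}(z)=\max_{x\in P}\Big\{u_\varepsilon(x)+\sum_{k=1}^dh_n\big(T_k(z)-T_k(x)\big)\Big\}.$$
These functions are continuous and strictly increasing. They lie between $u_0(\delta_0)$ and $\max u_\eta+d$.

As $n\to\infty$, a term with $x\not\le z$ tends to $-\infty$, uniformly near $z$. Every term is at most $u_\varepsilon(x)+d/n$. Consequently $v_{\varepsilon,n}=u_\varepsilon$ on $P$ for large $n$, and
$$\limsup_{n\to\infty} v_{\varepsilon,n}(z_n)\le u_\varepsilon(z)\qquad\text{whenever } z_n\to z.\tag{8}$$

### C.3 The sender's payoff under $M'$

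**Claim 3.** *For every sufficiently small $\varepsilon>0$, we have $V_{M'}(v_{\varepsilon,n},p)\ge\lambda\cdot p$ for all large $n$.*

*Proof.* Use the split (5). Send $\hat m$ at $s$, and for each $k\neq j$ send at $\delta_k$ a message whose lowest type is $\delta_k$. These messages are distinct. For large $n$, they satisfy (1) and (2) with price $\lambda$.

For any other message $m$ of $M'$, take $z\in F(C_m,\lambda)$ and choose the off-path belief as follows.

- If $z\in P\setminus\{r\}$, set $\beta_m=z$. Then (1) holds for large $n$, because $u_\varepsilon(z)\le\lambda\cdot z$.
- If $z\notin P$, set $\beta_m=z$. Then $u_0(\beta_m)<\min_{C_m}\lambda$ by (7).
- If $z=r$, then some $z'\in C_m$ has $z'\not\ge r$, because $r\notin L_{M'}$. Set $\beta_m=(1-t)r+tz'$ with $t>0$, so that $\beta_m\not\ge r$. For small $t$, every $x\in P$ with $x\le\beta_m$ satisfies $x<r$. Hence $u_0(\beta_m)<\lambda\cdot r=\min_{C_m}\lambda$.

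In the last two cases, the strict inequality and (8) give (1) for small $\varepsilon$ and large $n$. There are finitely many messages, so Lemma 1 applies. ∎

### C.4 The sender's payoff under $M''$

Suppose the theorem fails. By Claim 3, for each small $\varepsilon>0$ and all large $n$, the structure $M''$ has an equilibrium at $(v_{\varepsilon,n},p)$ that pays at least $\lambda\cdot p$. From now on, $m$ ranges over the messages of $M''$.

The prices of these equilibria are uniformly bounded. Indeed, each coordinate is bounded below by (3), and the average of the coordinates under the full-support prior is the sender's payoff.

Fix $\varepsilon$ and let $n\to\infty$ along a convergent subsequence. We obtain a plan $(\tau^\varepsilon,\beta^\varepsilon)$ and a vector $\lambda^\varepsilon$. The payoff bound and (3) give
$$\lambda^\varepsilon\cdot p\ge\lambda\cdot p,\qquad\lambda^\varepsilon\cdot r\ge\lambda\cdot r+\varepsilon,\qquad\lambda^\varepsilon_k\ge\lambda_k\ \ (k\in K).\tag{9}$$
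By (1), (2) and (8), whenever $\tau^\varepsilon_m>0$,
$$\beta^\varepsilon_m\in F(C_m,\lambda^\varepsilon),\qquad\lambda^\varepsilon\cdot\beta^\varepsilon_m\le u_\varepsilon(\beta^\varepsilon_m).\tag{10}$$
Now restrict $\varepsilon$ to a sequence tending to zero along which $(\tau^\varepsilon,\beta^\varepsilon,\lambda^\varepsilon)$ converges to some $(\tau^0,\beta^0,\lambda^0)$.

**Claim 4.** *For all small $\varepsilon$ in this sequence and every $x\in Q$, some message $m$ has $\tau^\varepsilon_m>0$ and $\beta^\varepsilon_m=x$.*

*Proof.* If $\tau^0_m>0$, then (10), upper semicontinuity and (7) give
$$\lambda^0\cdot\beta^0_m\le u_0(\beta^0_m)\le\lambda\cdot\beta^0_m.$$
Averaging yields $\lambda^0\cdot p\le\lambda\cdot p$. By (9), all these inequalities are equalities. So, by (7), every such $\beta^0_m$ lies in $P\setminus\{\delta_j\}$.

By Claim 2, each $x\in Q$ equals $\beta^0_m$ for some $m$ with $\tau^0_m>0$. Thus $\lambda^0$ and $\lambda$ agree on the spanning set $Q\cup\{p\}$, and so $\lambda^0=\lambda$. In particular, $\lambda^\varepsilon$ is increasing for small $\varepsilon$.

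Fix $x\in Q$ and a corresponding message $m$. Since $\beta^\varepsilon_m\to x$, for small $\varepsilon$ every $y\in P$ with $y\le\beta^\varepsilon_m$ satisfies $y\le x$. If $\beta^\varepsilon_m\not\ge x$, then all such $y$ are strictly below $x$, and so
$$u_\varepsilon(\beta^\varepsilon_m)\le\lambda\cdot x-\eta .$$
For small $\varepsilon$ this contradicts (10), because $\lambda^\varepsilon\cdot\beta^\varepsilon_m\to\lambda\cdot x$.

Hence $\beta^\varepsilon_m\ge x$. But $x\in C_m$, and $\beta^\varepsilon_m$ minimizes the increasing vector $\lambda^\varepsilon$ on $C_m$. Therefore $\beta^\varepsilon_m=x$. ∎

Fix such an $\varepsilon$ and put $\mu=\lambda^\varepsilon-\lambda$. Claim 4 and (10) give $\mu\cdot x\le0$ for every $x\in Q$. Together with (9), this yields
$$\mu_k=0\ \ (k\in K),\qquad\mu\ne0,\qquad\mu\cdot s\le0\le\mu\cdot p.\tag{11}$$

They also give $s\in F(C_m,\lambda^\varepsilon)$ for some message $m$ of $M''$. By the choice of $w$, we have $\lambda^\varepsilon\cdot w=0$, and so $\mu\cdot w=0$.

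The vector $\mu$ is supported on $\{i,j\}$, and $(w_i,w_j)\ne0$. So $z\mapsto\mu\cdot z$ is a non-zero multiple of $\varphi$. By (6), the numbers $\mu\cdot s$ and $\mu\cdot p$ are then non-zero and have the same sign. This contradicts (11). ∎

## Appendix D: Proof of Proposition 1

There are three states. Let $M'$ contain, for $k=0,1,2$, a message $m_k$ available to the types that are sure the state is at least $k$. Thus $m_0$ is silent. Let $M'$ also contain $m_G$, available if $g_1s_1+g_2s_2\ge1$. Obtain $M''$ by adding $m_E$, available if $\rho(s_1+s_2)\ge1$.

Assume that $1<g_1<\rho\le g_2/2$. Every message available to a type is then available to all higher types. Let $v(s)=f(s_1+2s_2)$, where $f$ is continuous and strictly increasing with $f(0)=0$.

**Lemma 4.** *Suppose that $p$ has full support, that $\rho p_1+g_2p_2<p_0$, and that*
$$g_1f(2/g_2)>f(2),\qquad \rho f(1/\rho)>g_1f(2),\qquad g_2f(2/g_2)>\rho f(2).\tag{12}$$
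*Let $\gamma=g_1p_1+g_2p_2$. Then every equilibrium pays*
$$\gamma\, f\Big(\frac{p_1+2p_2}{\gamma}\Big)\ \text{ under } M',\qquad \rho p_1f(1/\rho)+g_2p_2f(2/g_2)\ \text{ under } M''.$$

*Proof.* Fix an equilibrium of either structure, with price $\lambda$. Every non-silent message requires $\rho s_1+g_2s_2\ge1$. So these messages have total probability at most $\rho p_1+g_2p_2<p_0$, and silence occurs with positive probability in state $0$. By Lemma 2 it induces belief $\delta_0$. Hence $\lambda_0=0$.

Let $y_G$ and $y_E$ be the payoffs from $m_G$ and $m_E$. The lowest means consistent with these messages give $y_G\ge f(2/g_2)$ and $y_E\ge f(1/\rho)$. Apply (1) to the types that mix state $0$ with one other state and just qualify. For $k=1,2$, this gives
$$\lambda_k\ge g_ky_G\qquad\text{and, under } M'',\qquad\lambda_k\ge\rho y_E.$$
By (12), $\lambda_1$ and $\lambda_2$ exceed $f(2)$. So $m_1$ and $m_2$ are off path, by (2).

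If $m_G$ is on path with belief $z$, then
$$y_G=\lambda\cdot z\ge y_G(g_1z_1+g_2z_2)\ge y_G.$$
So its standard is met with equality, and $\lambda_k=g_ky_G$ for each $k\in\{1,2\}$ with $z_k>0$. The same argument applies to $m_E$, with $\rho$ in place of $g_k$.

Under $M'$, states $1$ and $2$ always lead to $m_G$. That message therefore has probability $\gamma$ and mean $(p_1+2p_2)/\gamma$.

Under $M''$, (12) gives $\rho y_E>g_1y_G$ and $g_2y_G>\rho y_E$. So state $1$ always leads to $m_E$ and state $2$ always leads to $m_G$. These messages have probabilities $\rho p_1$ and $g_2p_2$, and means $1/\rho$ and $2/g_2$. ∎

The example in Section 1.1 has $(g_1,g_2,\rho)=(3,20,4)$. The condition on the prior reads $0.8<0.88$, and the inequalities (12) read $3>2.5$, $8.4>7.5$ and $20>10$.

For Proposition 1, take
$$p_1=\varepsilon^3,\qquad p_2=\varepsilon^4,\qquad g_1=\frac2\varepsilon,\qquad\rho=\frac4\varepsilon,\qquad g_2=\frac{1-\varepsilon}{\varepsilon^4}.$$
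For $\varepsilon\le1/10$ we have $1<g_1<\rho\le g_2/2$ and $2/g_2<\varepsilon^3<1/\rho$. So we can choose $f$ with
$$f(2/g_2)=\varepsilon,\qquad f(\varepsilon^3)=1-\varepsilon,\qquad f(2)=1.$$

The inequalities (12) follow from $2>1$, $4(1-\varepsilon)>2$ and $1-\varepsilon>4\varepsilon^2$. The condition on the prior is $1-\varepsilon+4\varepsilon^2<1-\varepsilon^3-\varepsilon^4$, which also holds.

Since $\gamma=1-\varepsilon+2\varepsilon^2$ lies in $(1-\varepsilon,1)$, the payoff under $M'$ is at least $(1-\varepsilon)^2\ge1-2\varepsilon$. The payoff under $M''$ is at most $4\varepsilon^2+\varepsilon\le2\varepsilon$. ∎
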